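\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Robust Storage Codes and the Gilbert--Varshamov Bound]{Robust and Update-Efficient Binary Locally Repairable Codes Approaching the Gilbert--Varshamov Bound}
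\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A storage code of minimum distance $d$ survives any $d-1$ node failures. We ask how much storage is needed if, after any such failures, each lost node must be repairable from a few survivors, and if an update may touch hardly more than $d$ nodes. We show that for binary codes these requirements cost no rate relative to the Gilbert--Varshamov bound. For every fixed relative distance $\Delta\in(0,1/2)$, every $\eps>0$ and every large length $N$, there exists a binary linear code of rate at least $1-H_2(\Delta)-\eps$ and distance $d=\lceil\Delta N\rceil$ in which each of any $d-1$ failed nodes is repaired from $\exp(O(\sqrt{\log N\log\log N}))$ survivors, and in which changing a source symbol changes at most $d+\eps N$ nodes. Earlier codes with local correction approach this bound for rates up to $0.02$. Over $\F$ we prove the same statement when $\Delta\le\log_q\frac1{1-\Delta}$, and we give an achievable rate for robust repair at the other distances. The constructions are probabilistic.
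\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A distributed storage network encodes $K$ source symbols into $N$ coded symbols and places each of them on its own node. The rate $K/N$ measures the storage cost, and the minimum distance $d$ measures the reliability. Two further costs arise while the network operates. A failed node has to be rebuilt by reading other nodes, and a change of a source symbol has to be written to every node which depends on it.

Locally repairable codes \cite{GHSY} reduce the first cost by giving each node a repair group of at most $r$ other nodes. Such a group is useless when one of its members has failed too. Tebbi, Chan and Sung \cite{TCS} therefore studied $(r,\beta,\Gamma,\zeta)$ \emph{robust} locally repairable codes. These codes tolerate $\beta$ failures, and a failed node keeps $\zeta$ distinct, possibly overlapping, repair groups when any $\Gamma$ other nodes are unavailable. For the second cost, they required that a change of one source symbol affects at most $\delta$ nodes. They derived linear programming conditions which the parameters must satisfy over a given alphabet, and they gave optimal binary robust codes of lengths $8$ and $16$.

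The underlying question is how much storage these requirements cost. Every nonzero code of minimum distance $d$ satisfies
\begin{equation}\label{eq:trivial}
\Gamma+2\le d\le\delta .
\end{equation}
The most demanding case is thus $\Gamma=d-2$ with $\delta$ close to $d$, where every failure pattern within the minimum distance is repaired locally. The benchmark is the Gilbert--Varshamov (GV) rate $1-H_q(d/N)$, where $H_q$ is the $q$-ary entropy function. For $q=2$ it is the best asymptotic rate known for codes with no repair or update requirement at all. We show that it is reached in this most demanding case.

\begin{theorem}\label{thm:main}
Let $q$ be a prime power, let $\eps>0$, and let $0<\Delta<1-1/q$ satisfy
\begin{equation}\label{eq:cond}
\Delta\le\log_q\frac1{1-\Delta},
\end{equation}
which always holds for $q=2$. There is a constant $c$ such that, for all large $N$, some linear code of length $N$ over $\F$ has the following properties.
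\begin{enumerate}
\item Its rate is at least $1-H_q(\Delta)-\eps$ and its minimum distance is exactly $d=\lceil\Delta N\rceil$.
\item If at most $d-1$ nodes fail, then each of them can be repaired from at most $\exp(c\sqrt{\log N\log\log N})$ surviving nodes.
\item It has an encoder for which changing one source symbol changes at most $(\Delta+\eps)N$ nodes.
\end{enumerate}
\end{theorem}

The proof consists of the following contributions.
\begin{itemize}
\item Over every finite field and for all $0<\gamma\le\Delta<1-1/q$, we construct codes in which, after any $\gamma N$ failures, all but an arbitrarily small fraction of the nodes have repair groups of \emph{constant} size (Theorem~\ref{thm:core}). The rate approaches an explicit function $1-\Phi_q(\Delta,\gamma)$, which is the GV rate whenever $\gamma\le\log_q\frac1{1-\Delta}$.
\item We show that any high-rate code with locality $Q$ under a small constant fraction of failures yields a code with locality $O(Q)$ under $\gamma N$ failures, distance above $\Delta N$, and rate close to $1-\Phi_q(\Delta,\gamma)$ (Theorem~\ref{thm:amplify}). The locality in Theorem~\ref{thm:main} comes from the known high-rate locally correctable codes, and any improvement of these carries over.
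\item We make the codes update-efficient by adjoining a constant number of vectors and passing to a subcode. Up to a constant factor, this at most squares the locality.
\end{itemize}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:lrc} gives the definitions. Section~\ref{sec:rates} constructs the robust codes. Section~\ref{sec:update} treats updates and proves Theorem~\ref{thm:main}. Section~\ref{sec:num} compares the bounds, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background and Related Works}\label{sec:background}

Local repair of each of $t$ failed nodes directly from the survivors appears in \cite{PHO}, and is also called parallel recovery \cite{BKK}. It is usually obtained from local MDS codes or from $t$ disjoint repair groups per node, as in \cite{WZL}. These constructions have rate $r/(r+t)$, so at a fixed rate their locality grows linearly with $t$. In the other direction, Tamo and Barg \cite{TB} proved that a code with $t$ disjoint repair groups per node satisfies
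\begin{equation}\label{eq:TB}
\frac KN\le\prod_{j=1}^{t}\Bigl(1+\frac1{jr}\Bigr)^{-1}\le(t+1)^{-1/r}.
\end{equation}
A robust code has at least $\Gamma/r$ disjoint repair groups per node. Hence $r=\Omega(\log N)$ is necessary in Theorem~\ref{thm:main}. Alphabet-dependent upper bounds by linear programming are given in \cite{TCS} and, for locally repairable codes, more recently in \cite{LWX}.

When the number of failures is proportional to $N$, the best earlier constructions are locally correctable codes. A binary linear code which locally corrects a fraction $\rho$ of errors also locally repairs a fraction $2\rho-o(1)$ of failures, since the failed positions can be filled at random. Kopparty, Meir, Ron-Zewi and Saraf \cite{KMRS} combined multiplicity codes \cite{KSY} with the amplification method of Alon and Luby \cite{AL} to obtain $\exp(O(\sqrt{\log N\log\log N}))$ queries. Their codes approach the Singleton bound over large vector alphabets, and the Zyablov bound over the binary field. Gopi \emph{et al.} \cite{GKORS} obtained binary locally correctable codes near the GV bound for sufficiently small rates, using the ideas of Thommesen \cite{Tho} and of Guruswami and Indyk \cite{GI}. The extension to higher rates was raised in \cite[Remark~2.1]{HRW}, and rates up to $0.02$ were reached with $N^{o(1)}$ queries in \cite{KRRSS}. The recent locally list correctable codes of \cite{DHIP} have the query complexity of \cite{KMRS}, but their rates are far from capacity. All these works treat errors, which is a harder task. We treat only failures at known positions, and we reach the binary GV bound at every rate.

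Without locality, efficient updates are free. Simonis \cite{Sim} showed that an $[N,K,d]$ code can be replaced by one with the same parameters and a basis of words of weight $d$. This replacement need not preserve repair groups. Updates and locality were studied together for random noise in \cite{MCW}, and for local repair of a single failure in \cite{MSAK}.

Our construction borrows several ideas. Its layered structure is multilevel concatenation \cite{BZ}, which was combined with expanders in \cite{BaZ} and with list recovery in \cite{GR}. Independent random inner maps, and the threshold $\log_2\frac1{1-\Delta}$ for the redundancy of an inner code, go back to \cite{Tho}. Our good blocks satisfy a variant of the subspace design property of \cite{GX}. Decoders which pass subspaces are standard for non-binary LDPC codes on the erasure channel \cite{RU}, and completing an approximate local decoder by a high-rate precode follows \cite{HRW}. The main new step is Lemma~\ref{lem:stable}, which counts the states in which the decoder can stall, at essentially the same exponent as codewords. For this reason we need neither a global list of candidate codewords nor a local tester.

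\begin{notation}
The nodes are indexed by $\{1,\dots,N\}$. The support of a vector or a subspace is denoted by $\supp$. The Shannon entropy $\Ent$ is taken to base $q$, and $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$. For $x\le1-1/q$, a Hamming ball of radius $xN$ in $\F^N$ has at most $q^{H_q(x)N}$ points, and for fixed $x$ it has $q^{(H_q(x)-o(1))N}$ points. We write $\Lambda=\sqrt{\log N\log\log N}$. Constants may depend on all fixed parameters, but not on $N$.
\end{notation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear Robust Locally Repairable Codes}\label{sec:lrc}

\subsection{Repair Groups and Robustness}

All codes are linear subspaces $\C\subseteq\F^N$. A set $R$ of nodes is a \emph{repair group} for a node $i\notin R$ if every codeword which vanishes on $R$ also vanishes at $i$. Equivalently, some $\bh\in\C^\perp$ has $i\in\supp\bh\subseteq R\cup\{i\}$, so that $c_i$ is a fixed linear combination of the symbols in $R$.

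\begin{definition}[Robust code]
A code is \emph{$(r,t)$-robust} if, for every set $T$ of at most $t$ nodes, each $i\in T$ has a repair group of size at most $r$ which is disjoint from $T$. Here $r\ge1$ and $t$ may be real.
\end{definition}

Subcodes inherit this property. An $(r,t)$-robust code has no nonzero word of weight at most $t$, as one sees by taking $T$ to be its support. In the terminology of \cite{TCS}, an $(r,\beta,\Gamma,\zeta)$ code has distance greater than $\beta$ and, for every node $i$ and every set of $\Gamma$ other nodes, has $\zeta$ dual codewords of weight at most $r+1$ whose supports are distinct, contain $i$, and avoid this set. For $\zeta=1$ the last condition is $(r,\Gamma+1)$-robustness. Larger values of $\zeta$ need no separate construction.

\begin{lemma}\label{lem:zeta}
An $(r,t)$-robust code of distance greater than $\beta$ is an $(r+1,\beta,\Gamma,\zeta)$ code whenever $\Gamma+\zeta+1\le t\le N$.
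\end{lemma}

\begin{proof}
Fix $i$ and the $\Gamma$ other nodes. We choose dual codewords $\bh_j$ and nodes $f_j\in\supp\bh_j\setminus\{i\}$ for $j=1,\dots,\zeta$. Let $T$ consist of $i$, the $\Gamma$ nodes, $f_1,\dots,f_{j-1}$, and one further node $f$. There are dual codewords $\bh,\bh'$ of weight at most $r+1$ whose supports meet $T$ in $\{i\}$ and $\{f\}$ respectively. Take $\bh_j=\bh$ if $\bh$ has weight at least two, and $\bh_j=\bh+\bh'$ otherwise. The supports are distinct because $\bh_j$ vanishes at $f_1,\dots,f_{j-1}$.
\end{proof}

\begin{lemma}[Composition]\label{lem:compose}
Suppose that in $\C_1$ all but at most $t$ nodes of a set $T$ have a repair group of size at most $r_1$ disjoint from $T$, where $r_1\ge1$. If $\C_2$ is $(r_2,t)$-robust, then in $\C_1\cap\C_2$ every node of $T$ has a repair group of size at most $r_1r_2$ disjoint from $T$.
\end{lemma}

\begin{proof}
For an exceptional node, take a repair group in $\C_2$ which avoids all the exceptional nodes. Replace each of its members in $T$ by the repair group of that member in $\C_1$.
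\end{proof}

\subsection{Expander Graphs}

For all $D\ge3$ and all $n$, there is a $D$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$ \cite{MSS}. We call it an $(n,D)$-expander and put $\lambda=2/\sqrt D$. Let $J$ be a set of $\alpha n$ vertices on one side. For a vertex $s$ on the other side, let $\nu_s(J)$ be the fraction of its edges which end in $J$. Applying the matrix to the indicator vector of $J$ minus its mean gives
\begin{equation}\label{eq:mix}
\frac1n\sum_s\bigl(\nu_s(J)-\alpha\bigr)^2\le\lambda^2\alpha .
\end{equation}
In particular, the average of $|\nu_s(J)-\alpha|$ is at most $\lambda$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Achievable Rates for Robust Repair}\label{sec:rates}

Fix $0<\gamma\le\Delta<1-1/q$. For $0<\alpha\le1$ let
\[
F(\alpha)=\alpha H_q\bigl(\min\{\Delta/\alpha,\,1-1/q\}\bigr),\qquad F(0)=0 .
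\]
At most $q^{F(\alpha)N}$ vectors of length $\alpha N$ have weight at most $\Delta N$. We have $F'(\alpha)=1$ for $\alpha\le q\Delta/(q-1)$, and $F'(\alpha)=-\log_q(1-\Delta/\alpha)$ for larger $\alpha$. Thus $F$ is concave, with $F(1)=H_q(\Delta)$. Define
\begin{equation}\label{eq:Phi}
X(\alpha)=\max\bigl\{F'(\alpha),\,\min\{1,\gamma/\alpha\}\bigr\},\qquad
\Phi_q(\Delta,\gamma)=\int_0^1X(\alpha)\,d\alpha .
\end{equation}
The first term in the maximum pays for the distance and the second for local repair. The next lemma shows when the second is already covered by the first.

\begin{lemma}\label{lem:GV}
If $\gamma\le\log_q\frac1{1-\Delta}$, then $\Phi_q(\Delta,\gamma)=H_q(\Delta)$. For $q=2$ this holds for every $\gamma\le\Delta$.
\end{lemma}

\begin{proof}
The function $g(x)=-\log_q(1-x)$ is convex and $g(0)=0$, so $g(x)/x$ is increasing. If $F'(\alpha)<1$, then $F'(\alpha)=g(\Delta/\alpha)\ge g(\Delta)/\alpha\ge\gamma/\alpha$. Hence $X=F'$. For $q=2$ we have $g(\Delta)\ge\Delta/\ln2>\Delta$.
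\end{proof}

The next four subsections prove the following theorem. Part (3) is used only for updates.

\begin{theorem}\label{thm:core}
For every $\xi>0$ there is a constant $r_0$ such that, for all large $N$, there is a matrix $H$ over $\F$ with $N$ columns and at most $(\Phi_q(\Delta,\gamma)+\xi)N$ rows, each of weight at most $r_0$, whose null space $\C_0$ satisfies the following.
\begin{enumerate}
\item For every set $T$ of at most $\gamma N$ nodes, all but at most $\xi N$ nodes of $T$ have a repair group of size at most $r_0$ disjoint from $T$.
\item No codeword has weight in the interval $(\xi N,\Delta N]$.
\item Some random vector $\bx$, always of weight at most $\Delta N$, has $\Ent(\bx+\C_0)\ge(H_q(\Delta)-\xi)N$. Here $\bx+\C_0$ is the random coset.
\end{enumerate}
\end{theorem}

\subsection{The Code Ensemble}

We choose integers $M$, $D$, $a$, $n$ in this order, each large in terms of the earlier ones. Only $n$ grows with $N$. Let $M\ge\max\{3,9/\xi\}$, $\theta=1/M$ and $L=M+3$. For real $x$, let $\sigma(x)$ be the length of the interval $\{\alpha\in(0,1]:X(\alpha)\ge x\}$. For $u=1,\dots,L$ put
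\[
\rho_u=\theta\bigl\lceil M\sigma((u-3)\theta)\bigr\rceil+2\theta,
\qquad\text{and let}\qquad
G(\alpha)=\theta\sum_{u=1}^L\min\{\alpha,\rho_u\}.
\]

\begin{lemma}\label{lem:profile}
The following hold.
\begin{enumerate}
\item[(a)] $\theta\sum_u\rho_u\le\Phi_q(\Delta,\gamma)+9\theta$.
\item[(b)] $G(\alpha)\ge F(\alpha)+\theta\alpha$ for $0\le\alpha\le1$.
\item[(c)] $\rho_u-2\theta=1$ for $u\le3$, and $\rho_u-2\theta\ge\min\{1,\gamma/((u-3)\theta)\}$ for $u>3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $X$ is nonincreasing with values in $[0,1]$, so $\int_0^\alpha X=\int_0^1\min\{\alpha,\sigma(x)\}\,dx$. Also $\sigma$ is nonincreasing, and equals $1$ for $x\le0$. Therefore $\theta\sum_{v=1}^M\sigma(v\theta)\le\Phi_q(\Delta,\gamma)$. The terms $v=-2,-1,0$ add $3\theta$, and passing from $\sigma((u-3)\theta)$ to $\rho_u$ adds at most $3\theta^2L\le6\theta$. This gives (a). Similarly,
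\[
F(\alpha)\le\int_0^\alpha X\le\theta\sum_{v=0}^{M-1}\min\{\alpha,\sigma(v\theta)\}\le\theta\sum_{u=3}^{M+2}\min\{\alpha,\rho_u\},
\]
and the term $u=1$ of $G$ is $\theta\alpha$. This gives (b). For (c), if $0<x\le1$ and $\alpha\le\min\{1,\gamma/x\}$, then $X(\alpha)\ge x$.
\end{proof}

Let $a$ be a multiple of $M$, and put $b=MDa$ and $N=nb$. Divide the nodes into $n$ \emph{blocks} of size $b$, and write $\bc=(\bc_1,\dots,\bc_n)$ with $\bc_j\in\F^b$. For each \emph{level} $u=1,\dots,L$, join the blocks to $n$ new vertices, called \emph{checks}, by an $(n,D)$-expander. Let $E(s)$ be the set of $D$ edges at a check $s$, let $E(j)$ be the set of $LD$ edges at a block $j$, and let $j(e)$ be the block of an edge $e$.

For each edge $e$ of level $u$, choose an $a\times b$ matrix $A_e$ and a $\rho_uDa\times a$ matrix $B_e$. All entries are independent and uniform in $\F$. The code $\C_0$ is defined by
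\begin{equation}\label{eq:check}
\sum_{e\in E(s)}B_eA_e\bc_{j(e)}=0\qquad\text{for every check }s .
\end{equation}
Since $nDa=\theta N$, Lemma~\ref{lem:profile}(a) shows that there are at most $(\Phi_q(\Delta,\gamma)+\xi)N$ scalar equations. Each has weight at most $Db$.

The analysis uses the constants
\[
\ell_0=0,\qquad \ell_u=LM\ell_{u-1}+2M,\qquad \ell=\ell_L,
\]
\[
\eta=6LM^2\lambda,\qquad \tau=2\ell(\lambda+2\eta)+6\ell^2/a .
\]
The number $\ell$ depends only on $M$. We can therefore take $D$, and then $a$, so large that
\begin{equation}\label{eq:small}
2\eta\le\min\{\theta,\xi\}\qquad\text{and}\qquad\tau\le\theta\xi/4 .
\end{equation}

\subsection{The Repair Procedure}

Let $V_1,\dots,V_n$ be subspaces of $\F^b$, and let $e\in E(s)$. We say that $\bx\in V_{j(e)}$ \emph{extends along $e$} if there are vectors $\bx_f\in V_{j(f)}$, for $f\in E(s)$, with
\[
\bx_e=\bx\qquad\text{and}\qquad\sum_{f\in E(s)}B_fA_f\bx_f=0 .
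\]
Parallel edges may carry different vectors. The vectors which extend along $e$ form a subspace.

Let $T$ be a set of at most $\gamma N$ failed nodes, and let $T_j$ be its part in block $j$. Let $V_j^0$ be the space of vectors supported on $T_j$. Let $V_j^{t+1}$ consist of the vectors of $V_j^t$ which extend along every edge of $E(j)$, with respect to $V_1^t,\dots,V_n^t$. Thus $V_j^t$ describes the uncertainty about block $j$ after $t$ rounds.

\begin{lemma}\label{lem:local}
If $V_j^t=0$, then every node of $T_j$ has a repair group of size at most $b(LD^2)^t$ disjoint from $T$.
\end{lemma}

\begin{proof}
Let $R_j^t$ be the set of surviving nodes in the blocks within distance $2t$ of $j$ in the graph. Then $|R_j^t|\le b(LD^2)^t$. It suffices to show that a codeword $\bc$ which vanishes on $R_j^t$ has $\bc_j\in V_j^t$. This is clear for $t=0$. If $\bc$ vanishes on $R_j^{t+1}$, then by induction $\bc_{j'}\in V_{j'}^t$ for $j'=j$ and for all blocks $j'$ which share a check with $j$. By \eqref{eq:check}, $\bc_j$ extends along every edge of $E(j)$.
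\end{proof}

\subsection{Reducing the Uncertainty to Bounded Dimension}

A block $j$ is \emph{good} if every subspace $V\subseteq\F^b$ of dimension $k\le\ell+1$ satisfies
\begin{equation}\label{eq:goodblock}
a\sum_{e\in E(j)}\dim(V\cap\ker A_e)\le k\,|\supp V|+2b .
\end{equation}
A check $s$ of level $u$ is \emph{good} if the following holds. Let $E_0\subseteq E(s)$ have at most $(\rho_u-\theta)D$ edges. Let $U_e=\F^a$ for $e\in E_0$, and let $U_e\subseteq\F^a$ be any subspaces of dimension at most $\ell_{u-1}$ for the other edges. Then
\begin{equation}\label{eq:goodcheck}
\dim\Bigl\{(\by_e)\in\prod_{e\in E(s)}U_e:\ \sum_eB_e\by_e=0\Bigr\}\le M\ell_{u-1}.
\end{equation}
The other blocks and checks are \emph{bad}.

\begin{lemma}\label{lem:good}
If $a$ is large in terms of $q,M,D$, then with probability at least $3/4$ there are at most $\lambda n$ bad blocks and bad checks in total.
\end{lemma}

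\begin{proof}
By Markov's inequality, it suffices to show that a given block or check is bad with probability tending to zero as $a\to\infty$.

If \eqref{eq:goodblock} fails, then there are a set $P$ of coordinates, a $k$-dimensional space $V$ supported on $P$, and subspaces $K_e\subseteq V$ with $A_eK_e=0$ and $a\sum_e\dim K_e>k|P|+2b$. There are $2^b$ choices of $P$, at most $q^{k|P|}$ choices of $V$, and at most $q^{k^2LD}$ choices of the $K_e$. For fixed choices, the probability that all $A_eK_e$ vanish is $q^{-a\sum_e\dim K_e}$. The total is at most $(\ell+1)2^bq^{(\ell+1)^2LD-2b}$, which tends to zero.

If \eqref{eq:goodcheck} fails, then $\prod_eU_e$ contains $k=M\ell_{u-1}+1$ linearly independent solutions. There are at most $2^Dq^{aD\ell_{u-1}}$ choices of $E_0$ and the $U_e$, and then at most $q^{k((\rho_u-\theta)Da+D\ell_{u-1})}$ choices of the $k$ vectors. Fixed independent vectors are all solutions with probability $q^{-k\rho_uDa}$. Since $k\theta=\ell_{u-1}+\theta$, the total is at most $2^Dq^{kD\ell_{u-1}-\theta Da}$, which tends to zero.
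\end{proof}

\begin{lemma}\label{lem:stage1}
Suppose that the event of Lemma~\ref{lem:good} holds. For every set $T$ of at most $\gamma N$ nodes, at most $\eta n$ blocks have $\dim V_j^L>\ell$.
\end{lemma}

\begin{proof}
For $0\le u\le L$ let
\[
P_u=\{j:\dim V_j^u>\ell_u\},\qquad Q_u=\{j:|T_j|>(u-2)Da\}.
\]
The set $Q_0$ contains all blocks, and $Q_L$ is empty. Since $Da=\theta b$ and $\sum_j|T_j|\le\gamma nb$, Lemma~\ref{lem:profile}(c) gives $|Q_{u-1}|\le(\rho_u-2\theta)n$ for $1\le u\le L$. We prove by induction that $|P_u\setminus Q_u|\le\eta n$. The case $u=0$ is trivial, and the case $u=L$ is the lemma.

Let $u\ge1$. For $1\le v\le u$, the induction hypothesis and \eqref{eq:small} give $|P_{v-1}|\le(\rho_v-3\theta/2)n$. Call a check $s$ of level $v\le u$ \emph{spoiled} if it is bad or if $\nu_s(P_{v-1})>\rho_v-\theta$. By \eqref{eq:mix}, at most $(4LM^2\lambda^2+\lambda)n$ checks are spoiled. If $s$ has level $v\le u$ and is not spoiled, apply \eqref{eq:goodcheck} with $E_0$ the set of its edges to $P_{v-1}$, and with $U_f=A_fV_{j(f)}^{v-1}$ on its other edges. For each $e\in E(s)$, the space $A_eV_{j(e)}^v$ lies in a projection of the solution space. Hence
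\begin{equation}\label{eq:edge}
\dim A_eV_{j(e)}^u\le\dim A_eV_{j(e)}^v\le M\ell_{u-1}.
\end{equation}

The number of blocks with more than $D$ edges to spoiled checks is at most the number of spoiled checks. Discard these blocks and the bad blocks. At most $(4LM^2\lambda^2+2\lambda)n\le\eta n$ blocks are discarded. Let $j\notin Q_u$ be a remaining block. At least $(u-1)D$ of its edges satisfy \eqref{eq:edge}. If $j\in P_u$, apply \eqref{eq:goodblock} to a subspace of $V_j^u$ of dimension $k=\ell_u+1$. This gives
\[
(u-1)Da\,(k-M\ell_{u-1})\le k(u-2)Da+2MDa .
\]
Thus $k\le(u-1)M\ell_{u-1}+2M\le\ell_u$, a contradiction.
\end{proof}

\subsection{Removing the Remaining Uncertainty}

\begin{definition}[Stable configuration]
A \emph{configuration} consists of a set $W$ of at most $2\eta n$ blocks and subspaces $V_j\subseteq\F^b$, where $V_j=\F^b$ for $j\in W$ and $\dim V_j\le\ell$ for $j\notin W$. It is \emph{stable at a check $s$} if, for each $e\in E(s)$ with $j(e)\notin W$, every vector of $V_{j(e)}$ extends along $e$. It is \emph{stable} if it is stable at every check. It is \emph{sparse} if $\sum_{j\notin W}|\supp V_j|\le\Delta N$. For $1\le k\le\ell$ we write
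\[
J_k=\{j\notin W:\dim V_j\ge k\},\qquad\alpha_k=|J_k|/n .
\]
\end{definition}

A stable configuration need not come from codewords, because the extensions at different checks need not agree. However, the number of possible extensions outside $W$ at a check is bounded independently of $a$, so this freedom has a negligible effect on the exponent.

\begin{lemma}\label{lem:stable}
A fixed configuration is stable with probability at most $q^{-N(\sum_{k=1}^\ell G(\alpha_k)-\tau)}$.
\end{lemma}

\begin{proof}
Fix a check $s$ of level $u$, and let $E'$ be the set of its edges which do not end in $W$. Consider the event that $\max_{e\in E'}\dim A_eV_{j(e)}$ equals a given $\kappa\in\{0,\dots,\ell\}$, where an empty maximum is zero. In this event each $A_e$, $e\in E'$, annihilates a subspace of $V_{j(e)}$ of dimension $\max\{0,\dim V_{j(e)}-\kappa\}$. There are at most $q^{\ell^2}$ such subspaces for each edge, and these dimensions add up to $D\sum_{k>\kappa}\nu_s(J_k)$. So the event has probability at most
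\[
q^{D\ell^2-aD\sum_{k>\kappa}\nu_s(J_k)} .
\]

Now condition on matrices $A_e$, $e\in E(s)$, for which the event holds, and on the $B_e$ with $e\in E(s)\setminus E'$. The columns of these $B_e$ span a space $Z$ of dimension at most $aD\nu_s(W)$. Suppose that the configuration is stable at $s$. Take an edge $e$ which attains the maximum, and extend along $e$ some $\kappa$ vectors whose images under $A_e$ are independent. We obtain $\kappa$ linearly independent vectors
\[
(\by_f)\in\prod_{f\in E'}A_fV_{j(f)}\qquad\text{with}\qquad\sum_{f\in E'}B_f\by_f\in Z .
\]
The product has dimension at most $D\ell$, so there are at most $q^{D\ell^2}$ choices of these vectors. For a fixed choice, the $\kappa$ sums are independent and uniform in $\F^{\rho_uDa}$. They all lie in $Z$ with probability at most $q^{-\kappa aD(\rho_u-\nu_s(W))}$.

For every $\kappa$ we have
\[
\sum_{k>\kappa}\nu_s(J_k)+\kappa\bigl(\rho_u-\nu_s(W)\bigr)\ \ge\ \sum_{k=1}^\ell\min\{\nu_s(J_k),\rho_u\}-\ell\nu_s(W).
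\]
Denote the right side by $p_s$. Summing over $\kappa$, the configuration is stable at $s$ with probability at most $(\ell+1)q^{2D\ell^2-aDp_s}\le q^{3D\ell^2-aDp_s}$.

Different checks use different matrices, so these probabilities multiply. By \eqref{eq:mix}, the average of $p_s$ over the checks of level $u$ is at least $\sum_k\min\{\alpha_k,\rho_u\}-\ell(\lambda+2\eta)$. Since $aDn=\theta N$ and $\theta L\le2$, the logarithm of the product to base $q$ is at most
\[
6\ell^2N/a-N\sum_kG(\alpha_k)+2\ell(\lambda+2\eta)N .
\]
This is the stated bound.
\end{proof}

\begin{corollary}\label{cor:nostable}
With probability at least $1-q^{-\theta\xi N/2}$, every sparse stable configuration has $\alpha_1<\xi$.
\end{corollary}

\begin{proof}
There are at most $(\ell+2)^n\le q^{\tau N}$ choices of $W$ and of the dimensions. Fix them, with $\alpha_1\ge\xi$. A configuration is then determined by ordered bases of the spaces $V_j$, $j\notin W$. If it is sparse, the $k$th basis vectors together form a vector of length $\alpha_kN$ and weight at most $\Delta N$. Hence there are at most $q^{N\sum_kF(\alpha_k)}$ sparse configurations. By Lemmas~\ref{lem:stable} and~\ref{lem:profile}(b), one of them is stable with probability at most $q^{N(\tau-\theta\xi)}$. The union bound and \eqref{eq:small} finish the proof.
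\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
It suffices to prove the theorem with $3\xi$ in place of $\xi$. First let $N=nb$, and assume the events of Lemma~\ref{lem:good} and Corollary~\ref{cor:nostable}.

For (1), fix $T$. The sum $\sum_j\dim V_j^t$ is nonincreasing in $t$ and at most $nb$. So there is a $t$ with $L\le t\le t_0:=L+\lceil b/\eta\rceil$ for which at most $\eta n$ blocks have $V_j^{t+1}\ne V_j^t$. Let $W$ consist of these blocks and those with $\dim V_j^L>\ell$. By Lemma~\ref{lem:stage1}, $|W|\le2\eta n$. The set $W$ and the spaces $V_j^t$, $j\notin W$, define a configuration. It is sparse because $|T|\le\Delta N$. It is stable because $V_j^{t+1}=V_j^t$ outside $W$, and enlarging the spaces on $W$ preserves extensions. Therefore at most $(\xi+2\eta)n\le2\xi n$ blocks have $V_j^t\ne0$. Lemma~\ref{lem:local} gives (1) with $r_0=b(LD^2)^{t_0}$ and at most $2\xi N$ exceptions.

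For (2), associate with a vector $\bc$ the configuration in which $W$ is empty and $V_j$ is spanned by $\bc_j$. If $\bc\in\C_0$, this configuration is stable. If $\bc$ also has weight at most $\Delta N$, it is sparse, so $\bc$ has fewer than $\xi n$ nonzero blocks.

For (3), let the blocks of $\bx$ be independent and uniform in the Hamming ball of radius $\Delta b$ about zero. For large $a$, this ball has at least $q^{(H_q(\Delta)-\xi/4)b}$ points, and $1/b\le\xi/4$. Let $\bx'$ be an independent copy of $\bx$. The blocks in which they differ form a given set of size $\alpha n$ with probability at most $q^{-(1-\alpha)(H_q(\Delta)-\xi/4)N}$. By Lemma~\ref{lem:stable}, a fixed vector with exactly $\alpha n$ nonzero blocks lies in $\C_0$ with probability at most $q^{-(G(\alpha)-\tau)N}$. By concavity, $G(\alpha)\ge F(\alpha)\ge\alpha H_q(\Delta)$. Averaging over the code and summing over the $2^n$ sets, we get
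\[
\mathbb E_{\C_0}\Pr_{\bx,\bx'}[\bx-\bx'\in\C_0]\le2^nq^{-(H_q(\Delta)-\xi/4-\tau)N}\le q^{-(H_q(\Delta)-3\xi/4)N}.
\]
So, with probability $1-o(1)$, the collision probability of $\bx+\C_0$ is at most $q^{-(H_q(\Delta)-\xi)N}$. Shannon entropy is at least collision entropy, which gives (3). For large $n$, this event and the two assumed events hold together with positive probability.

For a general length $N$, take $n=\lceil N/b\rceil$, delete $nb-N$ columns of the last block from the parity check matrix, and set the last block of $\bx$ to zero. This shortens the code, which preserves repair groups and creates no new weights. The vector $\bx$ has weight at most $\Delta N$, and the entropy of its syndrome falls by at most $b$. For large $N$, all the assertions hold with $3\xi$.
\end{proof}

\subsection{Repairing Every Node}

\begin{theorem}\label{thm:amplify}
Let $\xi$, $r_0$ and $\C_0$ be as in Theorem~\ref{thm:core}. Suppose that there is a $(Q,\xi N)$-robust code of length $N$ and rate at least $1-\eps$ over $\F$. Then there is an $(r_0Q,\gamma N)$-robust code $\C\subseteq\C_0$ of rate at least $1-\Phi_q(\Delta,\gamma)-\xi-\eps$ and distance greater than $\Delta N$. Its dual is spanned by words of weight at most $r_0Q+1$.
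\end{theorem}

\begin{proof}
Let $\C_1$ be the null space of the dual codewords of weight at most $Q+1$ of the given code. It contains that code and is still $(Q,\xi N)$-robust. Put $\C=\C_0\cap\C_1$. The assertions on the rate and the dual are immediate. Robustness follows from Theorem~\ref{thm:core}(1) and Lemma~\ref{lem:compose}. The distance follows from Theorem~\ref{thm:core}(2), since $\C_1$ has no nonzero word of weight at most $\xi N$.
\end{proof}

The next proposition is an erasure version of the result of \cite{KMRS}. We include a proof to cover all fields and all lengths.

\begin{proposition}\label{prop:precode}
For every $q$ and $\eps>0$ there is $\xi>0$ such that, for all large $N$, there is an $(e^{O(\Lambda)},\xi N)$-robust code of length $N$ and rate at least $1-\eps$ over $\F$.
\end{proposition}

\begin{proof}
We intersect a multiplicity code with an expander code.

Let $m=\lceil\sqrt{\log N/\log\log N}\,\rceil$, $s=m^3$ and $B=\binom{s+m-1}m\le s^m=e^{O(\Lambda)}$. Let $f$ be the largest integer with $N_1:=q^{fm}Bf\le N/m$, and put $p=q^f$. Then $p^m=Ne^{-O(\Lambda)}$ and $p=e^{\Theta(\Lambda)}>2s$. Encode an $m$-variate polynomial $P$ over $\mathbb F_p$ of degree at most $(s-m)p$ by storing, for each point $x\in\mathbb F_p^m$, the $B$ coefficients of degree less than $s$ of $P(x+Z)$. Each coefficient occupies $f$ nodes. The encoding is injective because the degree is less than $sp$ \cite{KSY}. This $\F$-linear code has length $N_1$ and rate
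\[
\binom{(s-m)p+m}m\Big/(Bp^m)\ge\Bigl(\frac{s-m}{s+m}\Bigr)^m=1-o(1).
\]

Suppose that at most $p^m/(4m^2)$ nodes fail, and call a point damaged if one of its nodes fails. Fix a damaged point $x$. By Markov's inequality, at least half of the directions $v\in\mathbb F_p^m$ are such that $x+tv$ is damaged for at most $p/(2m^2)$ nonzero values of $t$. Such a line has more than $(1-m^{-2})p$ undamaged points. If the codeword of $P$ vanishes at these points, then the polynomial $P(x+tv)$ in $t$ has more zeros, with multiplicity, than its degree allows, so it is zero. Every homogeneous part of $P(x+Z)$ then vanishes at $v$, and so does the polynomial of degree less than $s$ stored at $x$. By the Schwartz--Zippel lemma, no nonzero polynomial of degree less than $s$ vanishes at all these directions. By linear algebra, some $B$ of the directions already have this property. The undamaged points of these $B$ lines give a repair group of size at most $B^2pf=e^{O(\Lambda)}$ for every node at $x$. A direct sum of $\lfloor N/N_1\rfloor$ copies, padded with zero coordinates, is therefore an $(e^{O(\Lambda)},Ne^{-O(\Lambda)})$-robust code $\C_2$ of length $N$ and rate $1-o(1)$.

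The expander code and its analysis are those of \cite{SS,Zem}. Choose a small $\omega>0$ with $H_q(\omega)<\eps/4$. Choose a constant $D$ such that $\lambda=2/\sqrt D\le\omega/4$ and such that, by the GV bound, there is a code of length $D$, rate at least $1-\eps/4$ and distance greater than $\omega D$. Place symbols on the edges of an $(n,D)$-expander with $n=\lfloor N/D\rfloor$, impose this code at every vertex, and pad with zero coordinates. The resulting code $\C_1$ has rate at least $1-\eps/2-o(1)$.

Let at most $\xi N$ nodes fail, where $\xi=\omega^2/4$. The set $J_0$ of left vertices with more than $\omega D$ failed edges has size at most $\omega n/2$. Let $J_{i+1}$ be the set of vertices with more than $\omega D$ edges to $J_i$. Inductively, \eqref{eq:mix} gives $|J_{i+1}|(\omega/2)^2\le\lambda^2|J_i|$, so $|J_{i+1}|\le|J_i|/4$. If we decode the two sides alternately, then after $i+1$ rounds only edges at $J_i$ remain unknown. Thus all but at most $4^{-i}N$ failed nodes have repair groups of at most $D^{i+1}$ survivors. Lemma~\ref{lem:compose}, with a suitable $i=O(\Lambda)$, shows that $\C_1\cap\C_2$ is as required.
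\end{proof}

The number $\xi$ in Proposition~\ref{prop:precode} may be decreased freely. Theorem~\ref{thm:amplify} therefore gives the following.

\begin{corollary}\label{cor:allq}
Let $q$ be a prime power, $0<\gamma\le\Delta<1-1/q$ and $\eps>0$. For all large $N$ there is an $(e^{O(\Lambda)},\gamma N)$-robust code of length $N$ over $\F$ with distance greater than $\Delta N$ and rate at least $1-\Phi_q(\Delta,\gamma)-\eps$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cost of Updates}\label{sec:update}

\subsection{Update Model and Enlargement of a Code}

We use the model of \cite{TCS}, in which the stored symbols need not include the source symbols. A change of a source symbol affects the nodes in the support of the corresponding row of the generator matrix. So the update cost can be made at most $\delta$ exactly when the code is spanned by words of weight at most $\delta$. We will create such words by enlarging the code. A small enlargement preserves local repair as long as it preserves the distance.

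\begin{lemma}\label{lem:enlarge}
Let $\C$ be $(r,t)$-robust, with a parity check matrix $H$ whose rows have weight at most $w$. If $\C^+\supseteq\C$ has dimension $\dim\C+k$ and distance greater than $t$, then $\C^+$ is $((kw+1)r,t)$-robust.
\end{lemma}

\begin{proof}
Write $\C^+=\C\oplus U$, and fix $T$ with $|T|\le t$. Let $\Psi$ be the linear map of $\F^N$ which keeps the coordinates outside $T$ and recomputes those in $T$ by the repair formulas of $\C$. Each coordinate of $\Psi$ reads at most $r$ survivors, and $\Psi$ fixes every word of $\C$.

The map $H\Psi$ vanishes on $\C$, and it is injective on $U$. Indeed, if $\bu\in U$ and $\Psi\bu\in\C$, then $\bu-\Psi\bu$ is a word of $\C^+$ supported on $T$. It is zero, so $\bu\in\C\cap U=0$. Choose $k$ rows of $H\Psi$ which are together injective on $U$. They read at most $kwr$ survivors, and a word of $\C^+$ which vanishes on these survivors lies in $\C$. For $i\in T$, these survivors and the repair group of $i$ in $\C$ form a repair group in $\C^+$.
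\end{proof}

\subsection{Existence of Update-Efficient Robust Codes}

We need an inequality of Kaimanovich and Vershik \cite{KV}. For independent random elements $\bx,\bz_1,\dots,\bz_p$ of a finite abelian group,
\begin{equation}\label{eq:KV}
\Ent(\bx+\bz_1+\dots+\bz_p)-\Ent(\bx)\le\sum_{i=1}^p\bigl(\Ent(\bx+\bz_i)-\Ent(\bx)\bigr).
\end{equation}
To see this, add the $\bz_i$ one at a time. The $i$th increment is the mutual information $I(\bz_i;\bx+\bz_1+\dots+\bz_i)$, which is at most $I(\bz_i;\bx+\bz_i)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\eps<1$, and call a vector \emph{light} if its weight is at most $(\Delta+\eps)N$. Choose $\Delta'$ with $\Delta<\Delta'<\min\{\Delta+\eps/2,\,1-1/q\}$ and $g:=H_q(\Delta')-H_q(\Delta)\le\eps/4$. Put $p=\lceil4/\eps\rceil$ and $k_0=\lceil4p/\eps\rceil$, and choose $\mu>0$ with
\begin{equation}\label{eq:mu}
2\mu+5\mu/g\le\eps/(4p).
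\end{equation}
Since $-\log_q(1-x)/x$ is increasing, $\Delta'$ also satisfies \eqref{eq:cond}. By Lemma~\ref{lem:GV}, $\Phi_q(\Delta',\Delta')=H_q(\Delta')$. Theorem~\ref{thm:amplify} and Proposition~\ref{prop:precode} give an $(r,\Delta'N)$-robust code $\C$ with $r=e^{O(\Lambda)}$, with parity checks of weight at most $r+1$, and with codimension $m\le(H_q(\Delta')+\mu)N$. Taking $\xi\le\mu$, and using $\C\subseteq\C_0$, we also get from Theorem~\ref{thm:core}(3) a random vector $\bx$ of weight at most $\Delta'N$ with
\begin{equation}\label{eq:ent}
m\ge\Ent(\bx+\C)\ge(H_q(\Delta')-\mu)N\ge m-2\mu N .
\end{equation}

We build codes $\C=\C^{(0)}\subset\C^{(1)}\subset\cdots$ of distance at least $d$, with $\dim\C^{(k)}=\dim\C+k$. Let $U_k$ be the intersection of $\C$ with the span of the light words of $\C^{(k)}$. Call a coset $\by+\C$ \emph{safe} at step $k$ if $\by$ is at distance at least $d$ from $\C^{(k)}$. Adjoining such a $\by$ keeps the distance at least $d$. Since $d-1\le\Delta N$, the number of unsafe cosets is at most
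\begin{equation}\label{eq:unsafe}
q^{k+H_q(\Delta)N}\le q^{m-gN/2}
\end{equation}
for $k\le k_0$ and large $N$. Here we used \eqref{eq:ent} and $\mu\le g/5$.

\smallskip
\emph{Claim.} If $k<k_0$ and $\dim U_k\le\dim\C-\eps N/2$, then $\C^{(k+1)}$ can be chosen so that $\dim U_{k+1}\ge\dim U_k+\eps N/(4p)$.
\smallskip

Divide the nodes into $p$ parts of size at most $\eps N/2$. Let $\bz_i$ be uniform among the vectors supported on the $i$th part, independently of each other and of $\bx$. Then $\bx+\bz_1+\dots+\bz_p$ is uniform in $\F^N$. Apply \eqref{eq:KV} in $\F^N/U_k$. For some $i$, the light random vector $\by=\bx+\bz_i$ satisfies
\[
\Ent(\by+U_k)\ge\Bigl(1-\frac1p\Bigr)\Ent(\bx+U_k)+\frac{N-\dim U_k}p\ge m-2\mu N+\frac{\eps N}{2p},
\]
where we used $\Ent(\bx+U_k)\ge\Ent(\bx+\C)$. As $\Ent(\by+\C)\le m$, it follows that
\begin{equation}\label{eq:condent}
\Ent(\by+U_k\mid\by+\C)\ge\eps N/(2p)-2\mu N .
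\end{equation}
Let $\pi$ be the probability that $\by+\C$ is unsafe. By \eqref{eq:ent} and \eqref{eq:unsafe},
\[
m-2\mu N\le\Ent(\bx+\C)\le\Ent(\by+\C)\le1+m-\pi gN/2,
\]
so $\pi\le5\mu/g$ for large $N$. The unsafe cosets contribute at most $\pi N$ to the conditional entropy in \eqref{eq:condent}. By \eqref{eq:mu}, there is a safe coset, conditioned on which $\by+U_k$ has entropy at least $\eps N/(4p)$. The light words of this coset therefore meet at least $q^{\eps N/(4p)}$ cosets of $U_k$. Adjoin one of these words to obtain $\C^{(k+1)}$, which then contains all of them. Their differences lie in $U_{k+1}$, and $U_k\subseteq U_{k+1}$. This proves the claim.

After $k_0$ applications of the claim the dimension would be at least $N$. So for some $k\le k_0$ we have $\dim U_k>\dim\C-\eps N/2$. By \eqref{eq:unsafe}, there is still a vector at distance at least $d$ from $\C^{(k)}$. Setting its coordinates to zero one at a time, we meet a vector $\by$ at distance exactly $d$ from $\C^{(k)}$. After subtracting a nearest codeword, we may assume that $\by$ has weight $d$. Let $\C^+$ be spanned by $\C^{(k)}$ and $\by$, and let $\C^*$ be the span of the light words of $\C^+$.

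The code $\C^+$ has distance $d$, and $\C^*$ contains $\by$, so $\C^*$ has distance exactly $d$. It contains $U_k$, so its rate is at least $1-H_q(\Delta')-\mu-\eps/2\ge1-H_q(\Delta)-\eps$. It is spanned by light words, which gives the update cost. Finally, by Lemma~\ref{lem:enlarge}, the code $\C^+$ and hence its subcode $\C^*$ are $(r',d-1)$-robust with $r'=((k_0+1)(r+1)+1)r=e^{O(\Lambda)}$.
\end{proof}

\begin{remark}
In the parameters of \cite{TCS}, the code $\C^*$ has $\beta=d-1$, $\Gamma=d-2$, $\zeta=1$ and $\delta\le d+\eps N$. It meets the first inequality of \eqref{eq:trivial} exactly and the second within $\eps N$. By Lemma~\ref{lem:zeta}, the same code is an $(r'+1,\,d-1,\,d-2-\zeta,\,\zeta)$ code for every $1\le\zeta\le d-2$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Numerical Comparison and Discussion}\label{sec:num}

\begin{example}[Binary codes]
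The binary codes of \cite{KMRS} attain the Zyablov bound. Multilevel concatenation, with unique decoding at each level, leads to the larger Blokh--Zyablov rate
\[
R_{\mathrm{BZ}}(\Delta)=1-H_2(\Delta)-\Delta\int_\Delta^{1/2}\frac1y\log_2\frac{1-y}y\,dy .
\]
The table compares it with the rate approached in Theorem~\ref{thm:main}.
\[
\begin{array}{l|ccccc}
\Delta&0.01&0.05&0.10&0.20&0.30\\\hline
R_{\mathrm{BZ}}(\Delta)&0.778&0.446&0.252&0.081&0.020\\
\text{Theorem~\ref{thm:main}}&0.919&0.714&0.531&0.278&0.119
\end{array}
\]
For the locality and update cost of Theorem~\ref{thm:main}, no valid upper bound on the rate can fall asymptotically below the last row. This applies in particular to the linear programs of \cite{TCS} and to any strengthening of them. A proof that these requirements reduce the optimal binary rate would also prove that the binary GV bound is not tight.
\end{example}

\begin{example}[Larger fields]
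For every $q$, condition \eqref{eq:cond} holds on a nonempty interval of distances ending at $1-1/q$. It holds for $\Delta\ge0.175$ when $q=3$, and for $\Delta\ge1/2$ when $q=4$. For smaller distances, Corollary~\ref{cor:allq} gives the GV rate with local repair of a fraction $\log_q\frac1{1-\Delta}$ of failures, or the rate $1-\Phi_q(\Delta,\Delta)$ with local repair of a fraction $\Delta$.
\end{example}

\begin{remark}
The threshold in Lemma~\ref{lem:GV} is tied to the block structure. The first levels of our code force almost every block into an inner code of relative redundancy about $\gamma$ or more. Consider any family of rate $1-H_q(\Delta)$ and relative distance $\Delta$ whose nodes split into blocks of length $o(N)$, each of relative redundancy at least $\gamma$. Shortening on blocks of total length $(1-\alpha)N$ leaves length $\alpha N$, distance at least $\Delta N$, and dimension at least $(1-F(1)-(1-\alpha)(1-\gamma))N$. The GV dimension for these parameters is $(\alpha-F(\alpha))N$. If $\gamma>F'(1)=\log_q\frac1{1-\Delta}$, the former exceeds the latter for $\alpha<1$ close to $1$. So a construction of this type cannot pass the threshold without improving the GV bound over $\F$. This is not a converse for general robust codes.
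\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

We proved that binary linear storage codes can approach the GV bound at every rate while repairing each of any $d-1$ failures from $N^{o(1)}$ survivors and updating at most $d+\eps N$ nodes per source symbol. The same holds over $\F$ under condition \eqref{eq:cond}.

Several questions remain open. We do not know whether \eqref{eq:cond} can be removed for $q\ge3$, or whether the update cost can be made exactly $d$. The smallest possible locality lies between $\Omega(\log N)$ and $e^{O(\Lambda)}$, and Theorem~\ref{thm:amplify} reduces an improvement of the upper bound to the case of high rate and a small constant fraction of failures. Our argument uses the known positions of the failures, and it does not give local correction of $d/2$ errors.

\begin{thebibliography}{99}

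\bibitem{AL} N.~Alon and M.~Luby, A linear time erasure-resilient code with nearly optimal recovery, \emph{IEEE Trans. Inf. Theory}, \textbf{42} (1996), 1732--1736.

\bibitem{BKK} S.~B. Balaji, G.~R. Kini and P.~V. Kumar, A tight rate bound and matching construction for locally recoverable codes with sequential recovery from any number of multiple erasures, arXiv:1812.02502.

\bibitem{BaZ} A.~Barg and G.~Z\'emor, Multilevel expander codes, arXiv:cs/0502079.

\bibitem{BZ} E.~L. Blokh and V.~V. Zyablov, \emph{Linear Concatenated Codes}, Nauka, Moscow, 1982 (in Russian).

\bibitem{DHIP} Y.~Dikstein, M.~Hopkins, R.~Impagliazzo and T.~Pitassi, High rate efficient local list decoding from HDX, arXiv:2601.22535.

\bibitem{GHSY} P.~Gopalan, C.~Huang, H.~Simitci and S.~Yekhanin, On the locality of codeword symbols, \emph{IEEE Trans. Inf. Theory}, \textbf{58} (2012), 6925--6934.

\bibitem{GKORS} S.~Gopi, S.~Kopparty, R.~Oliveira, N.~Ron-Zewi and S.~Saraf, Locally testable and locally correctable codes approaching the Gilbert--Varshamov bound, \emph{IEEE Trans. Inf. Theory}, \textbf{64} (2018), 5813--5831.

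\bibitem{GI} V.~Guruswami and P.~Indyk, Efficiently decodable codes meeting Gilbert--Varshamov bound for low rates, in \emph{Proc. SODA}, 2004.

\bibitem{GR} V.~Guruswami and A.~Rudra, Better binary list decodable codes via multilevel concatenation, \emph{IEEE Trans. Inf. Theory}, \textbf{55} (2009), 19--26.

\bibitem{GX} V.~Guruswami and C.~Xing, List decoding Reed--Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound, in \emph{Proc. STOC}, 2013.

\bibitem{HRW} B.~Hemenway, N.~Ron-Zewi and M.~Wootters, Local list recovery of high-rate tensor codes and applications, arXiv:1706.03383.

\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik, Random walks on discrete groups: boundary and entropy, \emph{Ann. Probab.}, \textbf{11} (1983), 457--490.

\bibitem{KMRS} S.~Kopparty, O.~Meir, N.~Ron-Zewi and S.~Saraf, High-rate locally correctable and locally testable codes with sub-polynomial query complexity, \emph{J. ACM}, \textbf{64} (2017); arXiv:1504.05653.

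\bibitem{KRRSS} S.~Kopparty, N.~Resch, N.~Ron-Zewi, S.~Saraf and S.~Silas, On list recovery of high-rate tensor codes, \emph{IEEE Trans. Inf. Theory}, \textbf{67} (2021), 296--316.

\bibitem{KSY} S.~Kopparty, S.~Saraf and S.~Yekhanin, High-rate codes with sublinear-time decoding, \emph{J. ACM}, \textbf{61} (2014).

\bibitem{LWX} S.~Li, H.~Wei and M.~Xiong, Moment-based linear programming bounds for locally recoverable codes, arXiv:2608.05758.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman and N.~Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, \emph{SIAM J. Comput.}, \textbf{47} (2018), 2488--2509.

\bibitem{MCW} A.~Mazumdar, V.~Chandar and G.~W. Wornell, Update-efficiency and local repairability limits for capacity approaching codes, arXiv:1305.3224.

\bibitem{MSAK} M.~Mehrabi, M.~Shahabinejad, M.~Ardakani and M.~Khabbazian, Optimal locally repairable codes with improved update complexity, arXiv:1606.09463.

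\bibitem{PHO} L.~Pamies-Juarez, H.~D.~L. Hollmann and F.~Oggier, Locally repairable codes with multiple repair alternatives, in \emph{Proc. IEEE ISIT}, 2013, 892--896.

\bibitem{RU} V.~Rathi and R.~Urbanke, Density evolution, thresholds and the stability condition for non-binary LDPC codes, \emph{IEE Proc. Commun.}, \textbf{152} (2005), 1069--1074.

\bibitem{Sim} J.~Simonis, On generator matrices of codes, \emph{IEEE Trans. Inf. Theory}, \textbf{38} (1992), 516.

\bibitem{SS} M.~Sipser and D.~A. Spielman, Expander codes, \emph{IEEE Trans. Inf. Theory}, \textbf{42} (1996), 1710--1722.

\bibitem{TB} I.~Tamo and A.~Barg, Bounds on locally recoverable codes with multiple recovering sets, in \emph{Proc. IEEE ISIT}, 2014, 691--695.

\bibitem{TCS} A.~Tebbi, T.~Chan and C.~W. Sung, Linear programming bounds for distributed storage codes, arXiv:1710.04361.

\bibitem{Tho} C.~Thommesen, The existence of binary linear concatenated codes with Reed--Solomon outer codes which asymptotically meet the Gilbert--Varshamov bound, \emph{IEEE Trans. Inf. Theory}, \textbf{29} (1983), 850--853.

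\bibitem{WZL} A.~Wang, Z.~Zhang and M.~Liu, Achieving arbitrary locality and availability in binary codes, in \emph{Proc. IEEE ISIT}, 2015.

\bibitem{Zem} G.~Z\'emor, On expander codes, \emph{IEEE Trans. Inf. Theory}, \textbf{47} (2001), 835--837.

\end{thebibliography}

\end{document}
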